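# Crossing dimension and the sample complexity of distributionally robust optimization with grouped samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximation of a distributionally robust optimization (DRO) problem by the largest of $m$ group means of $n$ samples each. As under sublinear expectation, the law of each sample may be chosen from the ambiguity set in view of the past. The losses are bounded and pointwise separable, and need not be continuous. We introduce the crossing dimension of a loss class and prove an inequality of Dvoretzky–Kiefer–Wolfowitz type for it. Suppose that $\log m=o(n)$ and that the groups cover the ambiguity set, meaning that the approximation is asymptotically exact once sampling noise is removed. If the dimension is finite at every scale, the optimal values converge uniformly over feasible sets, sampling processes and ambiguity sets, which may be random. Otherwise no estimator based on the samples has this property. For $\{0,1\}$-valued losses, this converse holds even with nonrandom ambiguity sets. For every $\{0,1\}$-valued class of crossing dimension $d$ with a nonconstant member, the minimax error has order $\min\{1,\sqrt{(d+\log m)/n}\}$, provided that coverage is exact, random ambiguity sets are allowed and $m\geqslant d+2$. The grouped-sample method attains this order.

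**Keywords** sublinear expectation, distributionally robust optimization, crossing dimension, minimax rate

**MSC(2020)** 90C15, 60F15, 62C20, 68Q32

## 1 Introduction

We ask when samples suffice to solve the distributionally robust optimization (DRO) problem
$$v^*=\inf_{u\in U}\Phi(u),\qquad \Phi(u)=\hat E(\ell(u;\xi))=\sup_{P\in\mathcal P}E_P(\ell(u;\xi)).\tag{1.1}$$
Here the feasible set $U$ is a nonempty subset of a decision space $\mathcal U$, the ambiguity set $\mathcal P$ consists of probability distributions on a Borel subset $\Xi$ of a Euclidean space, and $\hat E$ is a sublinear expectation in the sense of Peng [12]. The following assumption on the loss class $\mathcal L=\{\ell(u;\cdot):u\in\mathcal U\}$ is in force throughout.

**Assumption 1.1.** *(a) Every $f\in\mathcal L$ is Borel measurable with values in $[0,1]$.*

*(b) There is a countable subclass of $\mathcal L$ such that every $f\in\mathcal L$ is the pointwise limit of a sequence from it.*

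Split $N=mn$ samples $\xi^1,\dots,\xi^N$ into the groups $\mathcal I_k=\{(k-1)n+1,\dots,kn\}$. Building on the max-mean estimator of [7, 9], Cui and Chen [5] proposed the discrete problem
$$v_n=\inf_{u\in U}\Phi_n(u),\qquad \Phi_n(u)=\max_{1\leqslant k\leqslant m}\frac1n\sum_{t\in\mathcal I_k}\ell(u;\xi^t).\tag{1.2}$$
This method needs no description of $\mathcal P$. It is meant for samples that are independent and identically distributed (i.i.d.) under sublinear expectation, so the conditional law $P_t$ of $\xi^t$ may move within $\mathcal P$ in response to the past.

Cui and Chen consider fixed $m$, Lipschitz losses, compact $U$ and weakly compact $\mathcal P$. Under moment conditions and an intersection property of the capacity, they obtain convergence of values and solutions on an event of upper capacity one. Such an event may have probability zero under the law that generates the data. This leaves three questions. For which losses does (1.2) work under the actual law? How many samples does it need? Can another method do better?

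Some condition on the sampling is unavoidable, because all samples might come from a single member of $\mathcal P$ (see also Terán [14]). We use the *coverage gap*
$$\Delta(u)=\Phi(u)-\max_{1\leqslant k\leqslant m}\frac1n\sum_{t\in\mathcal I_k}E_{P_t}(\ell(u;\xi)),\qquad \Delta=\sup_{u\in U}\Delta(u).\tag{1.3}$$
This is the error of the discrete objective when each loss is replaced by its conditional mean. It vanishes, for example, if $\mathcal P$ is the convex hull of finitely many laws, each of which governs at least one whole group. Coverage alone is not enough: Example 6.2 has Vapnik–Chervonenkis (VC) dimension two and $\Delta=0$, yet $v^*=1/2$ and $v_n=0$ for all $m$ and $n$.

The closest earlier results are the uniform martingale laws of large numbers. Rakhlin, Sridharan and Tewari [13] characterized them by the sequential fat-shattering dimension. For $\{0,1\}$-valued classes this is the Littlestone dimension [10], and Alon et al. [1] found the optimal rate in terms of it. These laws give a sufficient condition for (1.2), but the condition already fails for the threshold losses $1\{\xi\leqslant u\}$ (see, e.g., [8]). Blanchard and Kpotufe [4] go beyond it in online classification by restricting the set of laws. We leave $\mathcal P$ unrestricted and show that the relevant parameter is a smaller one, the *crossing dimension*, which is zero for thresholds.

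Our contributions are the following.

(i) We prove a uniform deviation inequality for arbitrary adapted samples (Theorem 3.3). For $\{0,1\}$-valued classes of crossing dimension $d$, it bounds every empirical mean by the largest conditional mean, with error of order $\sqrt{(d+1)/n}$. Up to constants, it contains both the Dvoretzky–Kiefer–Wolfowitz inequality [6] and the optimal sequential Rademacher bound of [1]. It gives finite-sample guarantees for the values and solutions of (1.2) in terms of the coverage gap (Theorem 4.1).

(ii) We characterize solvability (Theorem 5.3). Suppose that $\Delta\to0$ and $\log m=o(n)$, and allow random ambiguity sets. The value of (1.2) is uniformly consistent if and only if some estimator is, and this holds if and only if the crossing dimension is finite at every scale. For $\{0,1\}$-valued losses, the same equivalence holds with nonrandom ambiguity sets.

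(iii) We determine the minimax error, up to universal constants, for each $\{0,1\}$-valued class with a nonconstant member (Theorem 5.4). For $\Delta=0$, $m\geqslant d+2$ and possibly random ambiguity sets, it is $\min\{1,\sqrt{(d+\log m)/n}\}$, and (1.2) attains it.

Section 2 gives the definitions. Section 3 proves the deviation inequality, and Section 4 applies it to (1.2). Section 5 contains the lower bounds and the characterization. Section 6 gives examples, and Section 7 concludes.

**Notations:** We write $Pf=\int f\,dP$, and $[a]$ for the unit mass at $a$. Let $B_d$ be the tree of binary words of length at most $d$. Words of length $d$ are *leaves*, ordered lexicographically, and shorter words are *internal nodes*. We write $\sigma\sqsubseteq x$ if $\sigma$ is a prefix of $x$. The *position* of a leaf $x$ relative to an internal node $\sigma$ is $i\in\{0,1\}$ if $\sigma i\sqsubseteq x$. It is $L$ or $R$ if $x$ lies to the left or right of all leaves extending $\sigma$.

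## 2 Preliminaries

### 2.1 Sampling under sublinear expectation

**Definition 2.1.** A *sampling process* is a sequence $(\xi^t)$ in $\Xi$ adapted to a filtration $(\mathcal G_t)$ on a probability space with measure $Q$. We denote by $P_t$ the regular conditional law of $\xi^t$ given $\mathcal G_{t-1}$. An *environment* is a sampling process together with a set $\mathcal P$ that almost surely contains every $P_t$. The set $\mathcal P$ may be random and may depend on the whole trajectory, provided that each $\Phi(u)$ is measurable.

Random sets cover ambiguity sets calibrated on the sample, as long as they contain the $P_t$. They also cover the set $\{P_1,\dots,P_N\}$ of laws that actually occurred.

**Remark 2.2.** Let $\mathcal P$ be nonrandom, convex and weakly compact. Suppose that the samples are i.i.d. under a sublinear expectation $\sup_{Q\in\mathcal Q}E_Q$, in the sense of [5, Definition 2.5], with marginal $\hat E$. Let $\varphi$ be bounded and continuous, and let $A\in\sigma(\xi^1,\dots,\xi^{t-1})$. By independence, $1_A(\varphi(\xi^t)-\hat E\varphi)$ has sublinear expectation zero. Hence $P_t\varphi\leqslant\hat E\varphi$ almost surely under each $Q\in\mathcal Q$. Countably many such inequalities define $\mathcal P$, so each $Q$ gives an environment.

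Conversely, let $\mathcal P$ be finite and nonrandom. Backward induction shows that the supremum of expectations over its environments is a sublinear expectation under which the samples are i.i.d.

**Definition 2.3.** For $\eta\geqslant0$, the *minimax error* is
$$\mathcal R_{m,n}(\eta)=\sup_{U}\ \inf_{\hat v}\ \sup\ E_Q|\hat v-v^*|.$$
The outer supremum is over nonempty finite $U\subset\mathcal U$, and the infimum is over measurable functions $\hat v:\Xi^N\to[0,1]$ of the samples. The inner supremum is over environments with $\Delta\leqslant\eta$ almost surely. We write $\mathcal R^{\rm fix}_{m,n}(\eta)$ when only nonrandom ambiguity sets are allowed.

Thus an estimator may use $\ell$, $U$, $m$ and $n$. Like (1.2), it is not given $\mathcal P$.

### 2.2 Crossing dimension

**Definition 2.4.** Let $\gamma>0$. A *$\gamma$-crossing tree* of depth $d$ in a class $V$ assigns a function $f_x\in V$ to each leaf $x$ of $B_d$, and points $a_\sigma,b_\sigma\in\Xi$ to each internal node $\sigma$, so that
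$$f_x(a_\sigma)\geqslant f_y(a_\sigma)+\gamma\quad\text{and}\quad f_y(b_\sigma)\geqslant f_x(b_\sigma)+\gamma\qquad\text{whenever }\sigma0\sqsubseteq x,\ \sigma1\sqsubseteq y.\tag{2.1}$$
The *crossing dimension* $\mathrm{cr}_\gamma(V)$ is the supremum of the depths of such trees, with $\mathrm{cr}_\gamma(\varnothing)=-1$.

**Remark 2.5.** Dropping the second inequality in (2.1) gives the sequential fat-shattering dimension, which is therefore at least $\mathrm{cr}_\gamma$. That inequality asks for a trade-off: each branch must be better than the other in some scenario.

The dimension is nonincreasing in $\gamma$. Exchanging $a_\sigma$ and $b_\sigma$ shows that $\mathcal L$ and $1-\mathcal L$ have the same dimension. For $\{0,1\}$-valued classes it does not depend on $\gamma\in(0,1]$, and we write $\mathrm{cr}(\mathcal L)$.

We shall use the integral
$$H(\alpha)=\int_\alpha^1\sqrt{\frac{(\mathrm{cr}_\gamma(\mathcal L)+1)\log(e/\gamma)}{\gamma}}\,d\gamma.\tag{2.2}$$
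For $\{0,1\}$-valued classes, $H(0)\leqslant4\sqrt{\mathrm{cr}(\mathcal L)+1}$.

### 2.3 A Ramsey theorem for trees

A map $e:B_h\to B_D$ is a *strong embedding* if $e(\sigma)i\sqsubseteq e(\sigma i)$ for all internal $\sigma$ and $i\in\{0,1\}$, and the length of $e(\sigma)$ depends only on that of $\sigma$. We need the following finite form of Milliken's theorem.

**Theorem 2.6.** ([11]) *For all $h\geqslant2$ and $q\geqslant1$ there is $D$ with the following property. For every $q$-colouring of the strong embeddings $B_2\to B_D$, there is a strong embedding $\psi:B_h\to B_D$ such that $\psi\circ e$ has the same colour for all strong embeddings $e:B_2\to B_h$.*

## 3 A uniform deviation inequality

We cover the level sets of each loss by predictable sets of almost the permitted probability. These sets are obtained by learning an ordering of the scenarios, which can be possible even when the loss itself cannot be learned.

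### 3.1 Predictable covers

In this subsection $\mathcal L$ is finite, $\delta=2^{-j}$ with $j\geqslant1$, and $d=\mathrm{cr}_\delta(\mathcal L)$. Let $Z=\Xi\times[0,1]$. For a law $P$ on $\Xi$, let $\tilde P$ be its product with the uniform law. We call $f$ *high* at $z=(a,r)$ if $f(a)\geqslant r+\delta$, and *low* at $z$ if $f(a)\leqslant r$. For $V\subset\mathcal L$, put
$$V(z,z')=\{f\in V: f\text{ is high at }z\text{ and low at }z'\},$$
$$T_V(z,z')=1\{\mathrm{cr}_\delta(V(z,z'))<\mathrm{cr}_\delta(V)\}.$$
The function $T_V$ is measurable, since it depends only on finitely many high/low patterns. Crossing trees of equal depth in $V(z,z')$ and $V(z',z)$ can be joined under a new root. Hence, for nonempty $V$,
$$T_V(z,z')+T_V(z',z)\geqslant1.\tag{3.1}$$

Given $P$ and $c\in[0,1]$, define
$$W(z)=\int T_V(z,z')\,\tilde P(dz'),\qquad G(V,P,c)=\{z:\tilde P(W\leqslant W(z))\leqslant c+5\delta\},$$
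and set $G(\varnothing,P,c)=\varnothing$. The set $G(V,P,c)$ is an increasing union of sublevel sets of $W$ of measure at most $c+5\delta$. Therefore
$$\tilde P(G(V,P,c))\leqslant c+5\delta.\tag{3.2}$$
We call $(z,z')$ a *witness* for $(f,V)$ if $f\in V(z,z')$ and $T_V(z,z')=1$.

**Lemma 3.1.** *Let $f\in V$ satisfy $Pf\leqslant c$ and be high at some $z\notin G(V,P,c)$. Let $y,y'$ be independent with law $\tilde P$. Then, with probability at least $\delta^2$, one of $(z,y')$ and $(y,y')$ is a witness for $(f,V)$.*

*Proof.* Suppose not. Then each of the two pairs is a witness with probability less than $\delta^2$. Put $p=Pf$, and let $Z^+$ and $Z^-$ be the disjoint sets where $f$ is high and low. We have $\tilde P(Z^+)\geqslant p-\delta$ and $\tilde P(Z^-)=1-p$. Splitting the integral defining $W(z)$ over $Z^-$ and its complement gives $W(z)\leqslant p+\delta$.

Let $S=Z^-\cap\{W\leqslant p+\delta\}$ and $s=\tilde P(S)$. By (3.1), the integral of $T_V$ over $S\times S$ is at least $s^2/2$. Its integral over $Z^+\times S$ is at most $\delta^2$, because it counts only witnesses. By (3.1) again, its integral over $S\times Z^+$ is at least $s(p-\delta)-\delta^2$. Thus
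$$s(p+\delta)\geqslant\int_SW\,d\tilde P\geqslant s(p-\delta)-\delta^2+\frac{s^2}2.$$
This gives $s^2\leqslant4\delta s+2\delta^2$, so $s\leqslant5\delta$. Consequently $\tilde P(W\leqslant W(z))\leqslant p+s\leqslant c+5\delta$, which contradicts $z\notin G(V,P,c)$. □

Now fix a sampling process of length $n$, and let $\kappa=(d+1)/(\delta^3n)$. Enlarge the probability space by uniform variables $r^t\in[0,1]$ and Poisson variables $K_t$ of mean $\kappa$, independent of each other and of $\mathcal G_n$. Put $z^t=(\xi^t,r^t)$.

At time $t$, use fresh randomness to draw $K_t$ independent pairs $(y,y')$ from $\tilde P_t\otimes\tilde P_t$. For each of them, append $(z^t,y')$ and $(y,y')$ to a list. Let $\mathcal H_t$ be generated by $\mathcal G_t$, all of $K_1,\dots,K_n$, and the other auxiliary variables used up to time $t$. The conditional law of $z^t$ given $\mathcal H_{t-1}$ is $\tilde P_t$.

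A *rule* consists of a level $c'\in\{0,\delta,2\delta,\dots,1\}$ and at most $d$ marked positions in the list. It starts with $V=\mathcal L$. At time $t$ it first outputs $G_t=G(V,P_t,c')$. It then replaces $V$ by $V(z,z')$ for each marked pair $(z,z')$ appended at time $t$. The set of rules is determined by $\mathcal H_0$, and the output $G_t$ of each rule is determined by $\mathcal H_{t-1}$.

**Lemma 3.2.** *(i) The expected number of rules is at most $(e/\delta)^{3(d+1)}$.*

*(ii) Let $f\in\mathcal L$ and $c\in[0,1]$ be $\mathcal G_n$-measurable, and put $h_t=1\{P_tf\leqslant c,\ r^t<f(\xi^t)\}$. One can select a rule, depending on the whole outcome, such that $\tilde P_t(G_t)\leqslant c+6\delta$ for all $t$ and*
$$E\Big(\sum_{t=1}^nh_t1\{z^t\notin G_t\}\,\Big|\,\mathcal G_n\Big)\leqslant d+2\delta n.$$

*Proof.* (i) Let $K=\sum_tK_t$. There are at most $\delta^{-3d}(1+\delta^3)^{2K}$ ways to mark at most $d$ of the $2K$ positions. Moreover,
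$$E(1+\delta^3)^{2K}\leqslant e^{3\delta^3\kappa n}=e^{3(d+1)},$$
and there are at most $\delta^{-3}$ levels.

(ii) Take $c'=\delta\lceil c/\delta\rceil$, so that (3.2) gives the bound on $\tilde P_t(G_t)$. At each time, mark the first new pair that is a witness for $f$ and the current $V$, if there is one. Then $f$ remains in $V$, and every mark lowers $\mathrm{cr}_\delta(V)$. So at most $d$ positions are marked, and this defines a rule.

Call $t$ a *miss* if $P_tf\leqslant c$, $f$ is high at $z^t$, and $z^t\notin G_t$. Condition on $\mathcal G_n$, on all of $r^1,\dots,r^n$, and on the parts of the list created before time $t$. This determines whether $t$ is a miss. If it is, Lemma 3.1 and Poisson thinning show that a mark is made at time $t$ with probability at least $1-e^{-\kappa\delta^2}$. Given $\mathcal G_n$, the expected number of misses is therefore at most
$$\frac d{1-e^{-\kappa\delta^2}}\leqslant d\Big(1+\frac1{\kappa\delta^2}\Big)\leqslant d+\delta n.$$
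Every other $t$ with $h_t=1$ and $z^t\notin G_t$ satisfies $f(\xi^t)-\delta<r^t<f(\xi^t)$. Given $\mathcal G_n$, this has probability at most $\delta$ for each $t$. □

### 3.2 Chaining

**Theorem 3.3.** *There is a universal constant $C$ with the following property. If $\epsilon\in(0,1]$ and $\epsilon\sqrt n\geqslant CH(\epsilon/C)$, then for every sampling process, with probability at least $1-e^{-n\epsilon^2/C}$,*
$$\frac1n\sum_{t=1}^nf(\xi^t)1\{P_tf\leqslant c\}\leqslant c+\epsilon\qquad\text{for all }f\in\mathcal L,\ c\in[0,1].\tag{3.3}$$
*In particular, on this event $\frac1n\sum_tf(\xi^t)\leqslant\max_tP_tf+\epsilon$ for all $f\in\mathcal L$.*

*Proof.* Suppose that $(f,c)$ violates (3.3). By dominated convergence, so does a member of the countable subclass in Assumption 1.1, with a slightly larger rational $c$. By continuity of measure, we may therefore assume that $\mathcal L$ is finite.

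Let $A\in\mathcal G_n$ be the event that (3.3) fails, and assume $\beta=Q(A)>0$. Choose a $\mathcal G_n$-measurable pair $(f,c)$ that violates (3.3) on $A$. Write $E'$ for expectation conditional on $A$. With $h_t$ as in Lemma 3.2,
$$E'\sum_th_t\geqslant n(E'c+\epsilon).\tag{3.4}$$

Let $\delta_j=2^{-j}$ and choose $J$ with $\epsilon/64<\delta_J\leqslant\epsilon/32$. For $1\leqslant j\leqslant J$, put
$$d_j=\mathrm{cr}_{\delta_j}(\mathcal L),\qquad L_j=6(d_j+1)\log(e/\delta_j)+\log(1/\beta),\qquad\lambda_j=\sqrt{L_j/(\delta_jn)}.$$
We claim that
$$\sum_{j=1}^J\sqrt{\delta_jL_j}>\frac{\delta_J\sqrt n}4.\tag{3.5}$$
Suppose the contrary. Then $\sum_j\lambda_j\leqslant1/4$, and in particular $d_j\leqslant L_j\leqslant\delta_jn$.

Apply Lemma 3.2 at each scale $\delta_j$, with the same $r^t$ and with independent auxiliary randomness for the lists. Let $(\mathcal H_t)$ include the variables of all scales. For the outputs $G^j_t$ of the selected rule, define
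$$g^j_t=1\{z^t\in G^j_t\},\qquad M_j=\sum_t\big(g^j_t-\tilde P_t(G^j_t)\big),\qquad x_j=E'M_j.$$
At scale $j=0$ we use a single rule with output $Z$, so that $g^0_t=1$ and $x_0=0$.

We have $|g^j_t-h_t|=g^j_t-h_t+2h_t(1-g^j_t)$ and $\sum_tg^j_t\leqslant M_j+n(c+6\delta_j)$. Hence Lemma 3.2 and (3.4) give
$$0\leqslant E'\sum_t|g^j_t-h_t|\leqslant x_j+12\delta_jn-\epsilon n.\tag{3.6}$$
This is also true for $j=0$. With $\bar x=\max_{0\leqslant j\leqslant J}x_j\geqslant0$, it follows that
$$E'\sum_t|g^j_t-g^{j-1}_t|\leqslant2\bar x+36\delta_jn.\tag{3.7}$$

Given $\mathcal H_0$, fix one rule at scale $j$ and one at scale $j-1$. Let $D_t\in\{-1,0,1\}$ be the difference of the indicators of their outputs at $z^t$. Since $e^{w-w^2}\leqslant1+w$ for $|w|\leqslant1/2$,
$$E\big(e^{\lambda_jD_t-\lambda_j^2|D_t|}\mid\mathcal H_{t-1}\big)\leqslant e^{\lambda_jE(D_t\mid\mathcal H_{t-1})}.$$
Thus the variable
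$$\exp\Big(\lambda_j\sum_t\big(D_t-E(D_t\mid\mathcal H_{t-1})\big)-\lambda_j^2\sum_t|D_t|\Big)$$
has expectation at most one given $\mathcal H_0$. Let $Y_j$ be its sum over all pairs of rules. The numbers of rules at different scales are independent, so Lemma 3.2(i) gives $EY_j\leqslant(e/\delta_j)^{6(d_j+1)}$.

By Jensen's inequality, $E'\log Y_j\leqslant\log(EY_j/\beta)\leqslant L_j$. The selected pair of rules contributes one term of $Y_j$. Together with (3.7), this yields
$$x_j-x_{j-1}\leqslant\lambda_j(2\bar x+36\delta_jn)+\frac{L_j}{\lambda_j}=2\lambda_j\bar x+37\sqrt{n\delta_jL_j}.$$
Summing, we obtain $\bar x\leqslant\bar x/2+37\delta_Jn/4$, so $\bar x\leqslant19\delta_Jn$. Now (3.6) with $j=J$ gives $\epsilon\leqslant31\delta_J$, a contradiction. This proves (3.5).

By monotonicity of the integrand, the part of (2.2) over $[\delta_j/2,\delta_j]$ is at least $\frac12\sqrt{\delta_j(d_j+1)\log(e/\delta_j)}$. Also $\sum_{j\geqslant1}\sqrt{\delta_j}<5/2$. Hence (3.5) implies
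$$\frac{\epsilon\sqrt n}{256}<5H(\epsilon/128)+\frac52\sqrt{\log(1/\beta)}.$$
Take $C=2^{21}$. The first term on the right is then at most $\epsilon\sqrt n/512$. Therefore $\log(1/\beta)>n\epsilon^2/1280^2\geqslant n\epsilon^2/C$. □

**Remark 3.4.** Several devices in this proof come from earlier work. Lowering a dimension at each update is due to Littlestone [10], and indexing predictors by their updates is due to [3]. Updating on a random subsample and then chaining is the method of [1]. Chaining after a change of measure follows the idea of [2]. The new steps are the comparison $T_V$, Lemma 3.1, and the estimate (3.6), which turns one-sided covers into two-sided approximations.

**Remark 3.5.** Let $\mathcal F$ be a $\{0,1\}$-valued class of Littlestone dimension $D$. The losses $(a,y)\mapsto1\{h(a)=y\}$, $h\in\mathcal F$, have crossing dimension at most $D$. If the labels $y$ are fresh fair coins, all conditional means equal $1/2$. Theorem 3.3 then gives the sequential Rademacher bound $O(\sqrt{(D+1)n})$ of [1]. Applied to thresholds and to their complements, with classical i.i.d. samples, it gives the inequality of [6] up to constants.

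## 4 Convergence properties of the discrete problem (1.2)

**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $\epsilon\sqrt n\geqslant CH(\epsilon/C)$. In every environment, with probability at least $1-2me^{-n\epsilon^2/C}$,*
$$\Phi(u)-\sqrt{2\Delta(u)}-\epsilon\leqslant\Phi_n(u)\leqslant\Phi(u)+\epsilon\qquad\text{for all }u\in\mathcal U.\tag{4.1}$$
*On this event, $v^*-\sqrt{2\Delta}-\epsilon\leqslant v_n\leqslant v^*+\epsilon$ for every feasible set $U$. Moreover, every solution $u_n$ of (1.2) satisfies*
$$\Phi(u_n)\leqslant v_n+\epsilon+\sqrt{2\Delta(u_n)}\leqslant v^*+2\epsilon+\sqrt{2\Delta(u_n)}.$$

*Proof.* Apply Theorem 3.3 to each of the $m$ groups, for both $\mathcal L$ and $1-\mathcal L$, and work on the intersection of the resulting events. Fix $u$ and let $f=\ell(u;\cdot)$. Since $P_tf\leqslant\Phi(u)$ for all $t$, the choice $c=\Phi(u)$ gives the upper bound in (4.1).

For the lower bound, take a group attaining the maximum in (1.3), and let $\bar f$ be the sample mean of $f$ on it. The numbers $e_t=\Phi(u)-P_tf$ are nonnegative and have mean $\Delta(u)$ over this group. Let $F(s)$ be the fraction of them exceeding $s$. For $0\leqslant s\leqslant\Phi(u)$, apply (3.3) to $1-f$ with $c=1-\Phi(u)+s$. We obtain
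$$1-\bar f\leqslant1-\Phi(u)+s+\epsilon+F(s).$$
Thus $F(s)\geqslant\rho-s$, where $\rho=\Phi(u)-\bar f-\epsilon\leqslant\Phi(u)$. If $\rho>0$, then
$$\Delta(u)=\int_0^\infty F(s)\,ds\geqslant\int_0^\rho(\rho-s)\,ds=\frac{\rho^2}2.$$
So $\rho\leqslant\sqrt{2\Delta(u)}$ in every case. Since $\Phi_n(u)\geqslant\bar f$, this proves (4.1). The other assertions follow by taking infima and by setting $u=u_n$. □

**Corollary 4.2.** *Suppose that $\mathrm{cr}_\gamma(\mathcal L)<\infty$ for all $\gamma>0$, and that $m=m_n$ satisfies $\log m_n=o(n)$. Consider an infinite environment with nonrandom $\mathcal P$, and let $\Delta_n$ be its coverage gap at group size $n$. Outside a null set, $\Delta_n\to0$ implies*
$$\sup_{u\in U}|\Phi_n(u)-\Phi(u)|\to0\qquad\text{and}\qquad v_n\to v^*.$$
*If also $U$ is a compact metric space and $\Phi$ is lower semicontinuous, it implies that the distance from any solutions $u_n$ of (1.2) to the solution set of (1.1) tends to zero.*

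*Proof.* For each rational $\epsilon\in(0,1]$, Theorem 4.1 applies for large $n$, and its failure probabilities are summable. The Borel–Cantelli lemma gives the first assertion. Then $\Phi(u_n)\to v^*$, so every cluster point of $(u_n)$ solves (1.1) by lower semicontinuity. Compactness completes the proof. □

In the setting of Remark 2.2, the exceptional set is null under every $Q\in\mathcal Q$. The implications in the corollary therefore hold quasi-surely.

## 5 Statistical limits for the problem (1.1)

The main lower bounds compare two descriptions of the same data. In one, the samples choose a path through a crossing tree. In the other, the path is fixed in advance. The two descriptions have different conditional laws and different optimal values.

### 5.1 Characterization of solvability

**Lemma 5.1.** *Suppose that $\mathrm{cr}_\gamma(\mathcal L)=\infty$. For all $d\geqslant2$ and $\tau>0$, there are a $\gamma$-crossing tree of depth $d$ and numbers $a^p,b^p$, $p\in\{L,0,1,R\}$, such that $a^0-a^1\geqslant\gamma$, $b^1-b^0\geqslant\gamma$, and*
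$$|f_x(a_\sigma)-a^p|\leqslant\tau,\qquad|f_x(b_\sigma)-b^p|\leqslant\tau$$
*whenever $x$ has position $p$ relative to $\sigma$. For $\{0,1\}$-valued classes one can take $\tau=0$.*

*Proof.* Start with a sufficiently deep $\gamma$-crossing tree. For a node $\nu$, let $f_\nu$ be the function at its leftmost leaf. Partition $[0,1]$ into finitely many intervals of length at most $\tau$. For internal $\sigma$, let $\chi(\sigma,\nu)$ record the intervals containing $f_\nu(a_\sigma)$ and $f_\nu(b_\sigma)$. In the $\{0,1\}$-valued case, let it record the values themselves. Give $\chi$ a dummy value when $\sigma$ is a leaf.

Colour each strong embedding $e$ of $B_2$ by the array $(\chi(e(\sigma),e(\nu)))_{\sigma,\nu\in B_2}$. Let $\psi$ be given by Theorem 2.6 with $h=2^d$.

Number the internal nodes of $B_d$ by $0,\dots,h-2$ in order of increasing length, and give every leaf the number $h-1$. Define $\phi:B_d\to B_h$ by $\phi(\varnothing)=\varnothing$ and $\phi(\sigma i)=\phi(\sigma)i0\cdots0$, padding until the length equals the number of $\sigma i$.

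Let $\sigma$ be an internal node and $x$ a leaf of $B_d$.

- If $\sigma i\sqsubseteq x$, some strong embedding $e:B_2\to B_h$ has $e(\varnothing)=\phi(\sigma)$ and $e(i)=\phi(x)$.
- Otherwise, the digit of $\phi(x)$ after its first $|\phi(\sigma)|$ digits is a padding zero. In position $L$, some strong embedding therefore has $e(1)=\phi(\sigma)$ and $e(00)=\phi(x)$. In position $R$, one has $e(0)=\phi(\sigma)$ and $e(10)=\phi(x)$.

Hence $\chi(\psi\phi(\sigma),\psi\phi(x))$ depends only on the position of $x$ relative to $\sigma$. The points at $\psi\phi(\sigma)$ and the functions $f_{\psi\phi(x)}$ form a $\gamma$-crossing tree. Choose $a^p,b^p$ to be values attained in position $p$, using the root for $p=0,1$. □

**Proposition 5.2.** *Suppose that $\mathrm{cr}_\gamma(\mathcal L)=\infty$. Then $\mathcal R_{m,n}(\eta)\geqslant\gamma/10$ for all $n\geqslant1$, $m\geqslant10n^4$ and $\eta>0$. If $\mathcal L$ is $\{0,1\}$-valued, then also $\mathcal R^{\rm fix}_{m,n}(\eta)\geqslant1/10$.*

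*Proof.* Apply Lemma 5.1 with $\tau=\min\{\eta/2,\gamma/20\}$ and depth $d=2n^2+4$. Identify each leaf $x$ with a decision having loss $f_x$. Put $\alpha=a^0-a^1$, $\beta=b^1-b^0$, $\theta=\beta/(\alpha+\beta)$ and
$$c_1=\theta a^0+(1-\theta)b^0=\theta a^1+(1-\theta)b^1,\qquad c_2=\theta a^1+(1-\theta)b^0.$$
Then $c_1-c_2=\alpha\beta/(\alpha+\beta)\geqslant\gamma/2$. Let $U$ consist of the leaves $01w_1\cdots w_n01$ with $w_t\in\{0,1\}^{2n}$. For $x\in U$, define
$$M(\sigma,\sigma')=\theta[a_\sigma]+(1-\theta)[b_{\sigma'}],\qquad\mathcal P_x=\{M(\sigma,\sigma'):\sigma1\sqsubseteq x,\ \sigma'0\sqsubseteq x\}.$$
The set $\mathcal P_x$ has at most $d^2/4\leqslant m-1$ members. Each gives $f_x$ a mean within $\tau$ of $c_2$.

*The first environment.* At time $t\leqslant n$, let $\pi=01w_1\cdots w_{t-1}$. Choose uniformly one of the $4^n-1$ pairs $w<w'$ of consecutive words of length $2n$, and include this choice in $\mathcal G_{t-1}$. Let $\sigma_t$ be the longest common prefix of $\pi w$ and $\pi w'$. Draw $\xi^t$ from $P_t=M(\sigma_t,\sigma_t)$. Set $w_t=w'$ if $\xi^t=a_{\sigma_t}$, and $w_t=w$ otherwise. The first group thus determines a leaf $X\in U$.

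Each later group is drawn i.i.d. from one member of $\mathcal P_X$, in an order determined by $X$ that uses every member. The ambiguity set is $\mathcal P_X\cup\{P_1,\dots,P_n\}$.

For $t\leqslant n$ we have $|P_tf_X-c_1|\leqslant\tau$. Hence $\Phi(X)\geqslant c_1-\tau$ and $\Delta(X)\leqslant2\tau$.

Now let $y\in U\setminus\{X\}$, and let $\zeta$ be the longest common prefix of $y$ and $X$. Take $M(\zeta,\varnothing)$ if $y<X$, and $M(0,\zeta)$ if $y>X$. This law belongs to $\mathcal P_X$ and gives $f_y$ a mean within $\tau$ of $c_1$. So $\Phi(y)\geqslant c_1-\tau$. For each $t\leqslant n$ there are two cases.

- If $\sigma_t\sqsubseteq y$, then $P_tf_y$ is also within $\tau$ of $c_1$.
- Otherwise $P_tf_y$ is within $\tau$ of $\theta a^p+(1-\theta)b^p$, where $p=L$ if $y<X$ and $p=R$ if $y>X$. The same holds for the member of $\mathcal P_X$ formed from the last two internal nodes on the path to $X$.

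In both cases some member of $\mathcal P_X$ gives $f_y$ a mean of at least $P_tf_y-2\tau$. Since each member governs a whole group, $\Delta(y)\leqslant2\tau$. Thus $\Delta\leqslant\eta$ and $v^*\geqslant c_1-\tau$.

*The conditioned environments.* Call $x\in U$ *interior* if none of its words $w_t$ is $0^{2n}$ or $1^{2n}$. The leaf $X$ is interior with probability at least $1-n/(4^n-1)\geqslant1/2$.

Given $X=x$ with $x$ interior, the samples are independent. For $t\leqslant n$, the word $w_t$ was paired with its predecessor with conditional probability $\theta$, and with its successor otherwise. So the law of $\xi^t$ belongs to $\mathcal P_x$. With the natural filtration and the nonrandom set $\mathcal P_x$, this is an environment with $\Delta=0$ and optimal value $v_x^*\leqslant c_2+\tau$.

Write $E$ and $E_x$ for expectations in the first and the conditioned environments. Every estimator satisfies $|\hat v-v^*|\geqslant c_1-\tau-\hat v$ and $|\hat v-v^*_x|\geqslant\hat v-c_2-\tau$. Hence
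$$E|\hat v-v^*|+\sum_{x\text{ interior}}Q(X=x)E_x|\hat v-v^*_x|\geqslant\frac12\Big(\frac\gamma2-2\tau\Big)\geqslant\frac\gamma5.$$
This proves the first assertion.

*Nonrandom ambiguity sets.* Let $\mathcal L$ be $\{0,1\}$-valued, and take $\gamma=1$ and $\tau=0$. Then $\theta=c_1=1/2$. Fix an integer $q\geqslant\max\{2,1/\eta\}$. Choose the tree of Lemma 5.1 with depth at least $\max\{2n^2+4,qn\}$. Truncating it, with leftmost leaves as representatives, preserves the numbers $a^p,b^p$.

Suppose first that $a^R=b^L=0$. Then no $f_y$ equals one at both $a_\sigma$ and $b_\sigma$. Also, if $\sigma1\sqsubseteq x$ and $\sigma'0\sqsubseteq x$, then $f_y(a_\sigma)=1$ forces $y<x$, whereas $f_y(b_{\sigma'})=1$ forces $y>x$. So every law that can occur in the first environment gives every $f_y$ a mean of at most $1/2$. We may replace the random ambiguity set by the finite set of all these laws without changing $\Phi\equiv1/2$. The preceding argument then applies.

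Otherwise, after reflecting the tree and exchanging $a$ and $b$ if necessary, we have $b^L=1$. Use depth $qn$. Let $U$ consist of all concatenations of $n$ of the words $w^i=1^{i-1}0^{q-i+1}$, $1\leqslant i\leqslant q$. If $\pi$ is a concatenation of fewer than $n$ such words and $\pi w^{i'}\sqsubseteq y$, then
$$f_y(b_{\pi1^{i-1}})=1\{i\ne i'\}.$$
In the first group, at the current prefix $\pi$, draw $i$ uniformly, output $b_{\pi1^{i-1}}$ and append $w^i$. This determines a leaf $X$. Each later group repeats one of $\xi^1,\dots,\xi^n$, in a fixed order that uses them all.

Let $\mathcal P$ be the finite set of all conditional laws that can occur. Then $\Phi\equiv1$, $\Delta(X)=1/q$, and $\Delta(y)=0$ for $y\ne X$. Given $X=x$, the sample is deterministic. With its point masses as the ambiguity set, we have $\Delta=0$ and optimal value zero. As above, every estimator has error at least $1/2$ in one of these environments. □

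**Theorem 5.3.** *Under Assumption 1.1, the following are equivalent.*

*(a) $\mathrm{cr}_\gamma(\mathcal L)<\infty$ for every $\gamma>0$.*

*(b) Whenever $\log m_n=o(n)$ and $\eta_n\to0$, the discrete problem with $m_n$ groups satisfies $E_Q|v_n-v^*|\to0$, uniformly over finite feasible sets and environments with $\Delta\leqslant\eta_n$.*

*(c) Whenever $\log m_n=o(n)$ and $\eta_n\to0$, we have $\mathcal R_{m_n,n}(\eta_n)\to0$.*

*If $\mathcal L$ is $\{0,1\}$-valued, the equivalence remains true when (b) and (c) are restricted to nonrandom ambiguity sets.*

*Proof.* Assume (a). For fixed $\epsilon\in(0,1]$ and large $n$, Theorem 4.1 gives
$$E_Q|v_n-v^*|\leqslant\sqrt{2\eta_n}+\epsilon+2m_ne^{-n\epsilon^2/C}.$$
This proves (b). Since $v_n$ is an estimator, (b) implies (c). Finally, if (a) fails, Proposition 5.2 with $m_n=10n^4$ and $\eta_n=1/n$ contradicts (c), and also its restricted form in the $\{0,1\}$-valued case. □

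### 5.2 The minimax rate

**Theorem 5.4.** *There is a universal constant $C'$ with the following property. Let $\mathcal L$ be $\{0,1\}$-valued, contain a nonconstant function, and have $d=\mathrm{cr}(\mathcal L)<\infty$. For all $n\geqslant1$ and $m\geqslant d+2$, with random ambiguity sets allowed,*
$$\frac1{230}\min\Big\{1,\sqrt{\frac{d+\log m}n}\Big\}\leqslant\mathcal R_{m,n}(0)\leqslant C'\min\Big\{1,\sqrt{\frac{d+\log m}n}\Big\}.$$
*The optimal value $v_n$ of (1.2) achieves the upper bound.*

*Proof.* For the upper bound, integrate the tail estimate of Theorem 4.1, using $H(0)\leqslant4\sqrt{d+1}$ and $m\geqslant2$. We prove separate lower bounds for the two terms.

*The term $\log m$.* Let $U$ consist of one decision with nonconstant loss $f$. Fix two points at which $f$ equals $0$ and $1$. Let $P^0$ and $P^1$ be the laws on these points with $f$-means $1/2$ and $1/2+\epsilon$, where $\epsilon=\frac12\min\{1,\sqrt{(\log m)/n}\}$.

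In one environment, all samples are i.i.d. from $P^0$ and $\mathcal P=\{P^0\}$. In the $k$-th alternative, group $k$ is drawn from $P^1$ instead and $\mathcal P=\{P^0,P^1\}$. All coverage gaps vanish, and the optimal values differ by $\epsilon$. The $\chi^2$-divergence of the uniform mixture of the alternatives from the first law is
$$\frac{(1+4\epsilon^2)^n-1}m\leqslant1.$$
Their total variation distance is therefore at most $1/2$, so $\mathcal R_{m,n}(0)\geqslant\epsilon/4$.

*The term $d$.* Assume $d\geqslant1$. Take a crossing tree of depth $d'=\min\{d,n\}$, let $U$ be its set of leaves, and put $K=\lceil\sqrt{2n/d'}\rceil$. The pair $(f_x(a_\sigma),f_x(b_\sigma))$ equals $(1,0)$ if $\sigma0\sqsubseteq x$, and $(0,1)$ if $\sigma1\sqsubseteq x$.

Start at the root. At a node $\sigma$, draw uniformly from $\{a_\sigma,b_\sigma\}$ until one point leads by $K$ draws. Move to $\sigma1$ if $a_\sigma$ leads, and to $\sigma0$ otherwise. This produces a uniformly distributed leaf $X$ after a total of $T$ draws, and $f_X$ vanishes at the leading point of every stage.

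The stages have independent durations with mean $K^2$ and variance $\frac23K^2(K^2-1)$. So $ET\geqslant2n$ and $ET^2\leqslant2(ET)^2$. The Paley–Zygmund inequality gives $Q(T\geqslant n)\geqslant1/8$.

Put $c=1/2-1/(4K)$. The first environment has the following groups.

- Group 1 consists of the first $n$ draws. If $T<n$, it is completed by uniform draws from the root pair. The filtration is the natural one, with $X$ added from time $n$ onwards.
- For $1\leqslant i\leqslant d'$, group $i+1$ repeats the leading point of stage $i$.
- The remaining groups, of which there is at least one, are i.i.d. from the law on the root pair with $f_X$-mean $c$.

Take $\mathcal P=\{P:Pf_X\leqslant1/2\}$. In group 1 we have $P_tf_X=1/2=\Phi(X)$. For $y\ne X$, the function $f_y$ equals one at the leading point of the stage where $y$ leaves the path to $X$. Hence $\Delta=0$ and $v^*=1/2$.

For each leaf $x$, define another environment by conditioning the draws on $X=x$. If $T<n$, now complete group 1 with a fixed zero of $f_x$. Keep the other groups as above, use the natural filtration, and take $\mathcal P=\{P:Pf_x\leqslant c\}$.

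Suppose that, within a stage, the zero of $f_x$ currently leads by $s\in(-K,K)$. By the gambler's ruin formula, the next draw has loss one with conditional probability
$$\frac12\cdot\frac{K+s-1}{K+s}\leqslant\frac12-\frac1{4K}=c.$$
So every $P_t$ lies in $\mathcal P$. The last group attains $\Phi(x)=c$, and the constant groups attain $\Phi(y)=1$ for $y\ne x$. Thus $\Delta=0$ and the optimal value is $c$.

The first environment and the uniform mixture of the others can be coupled so that their samples agree on $\{T\geqslant n\}$. The expected errors of any estimator under these two laws therefore sum to at least $1/(32K)$. Since $K\leqslant(1+\sqrt2)\sqrt{n/d'}$,
$$\mathcal R_{m,n}(0)\geqslant\frac1{64K}\geqslant\frac1{160}\sqrt{\frac{d'}n}.$$
Taking the larger of the two lower bounds proves the theorem. □

**Remark 5.5.** The lower bounds also apply to decisions when a riskless alternative is available. In each construction, add a decision whose constant loss lies midway between the separated optimal values. A good method must choose it in one case and avoid it in the other. The same arguments give half of each lower bound for the worst-case excess risk $E_Q(\Phi(\hat u)-v^*)$ of any decision rule $\hat u$.

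## 6 Examples

### 6.1 Losses of finite crossing dimension

Both families below include classes of infinite sequential fat-shattering dimension.

**Proposition 6.1.** *(i) Let $u=(w,\theta)$, with $w$ in a ball of radius $R$ in $\mathbb R^s$ and $\theta$ in an interval. Suppose that $\ell$ is nondecreasing in $\theta$, and $L$-Lipschitz in $w$ uniformly in $(\theta,\xi)$. Then $\mathrm{cr}_\gamma(\mathcal L)\leqslant s\log_2(1+2LR/\gamma)$.*

*(ii) Let $\ell((h,\theta);\xi)=h(\xi)1\{g(\xi)>\theta\}$, where $g$ is fixed and $h$ ranges over a $\{0,1\}$-valued class of Littlestone dimension $D$. Then $\mathrm{cr}(\mathcal L)\leqslant D$.*

*Proof.* (i) Let $x\ne y$ be leaves of a $\gamma$-crossing tree, with $\theta_x\leqslant\theta_y$. Then $f_x\leqslant f_y+L\|w_x-w_y\|$ everywhere, while $f_x\geqslant f_y+\gamma$ somewhere. So the points $w_x$ are $\gamma/L$-separated. A volume comparison shows that there are at most $(1+2LR/\gamma)^s$ of them.

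(ii) Consider a node $\sigma$ of a crossing tree with $g(a_\sigma)\leqslant g(b_\sigma)$. If $\sigma0\sqsubseteq x$, then $\theta_x<g(a_\sigma)\leqslant g(b_\sigma)$ and $f_x(b_\sigma)=0$, so $h_x(b_\sigma)=0$. If $\sigma1\sqsubseteq x$, then $h_x(b_\sigma)=1$. Thus $b_\sigma$ separates the functions $h_x$ of the two branches. If $g(a_\sigma)>g(b_\sigma)$, then $a_\sigma$ does. We obtain a Littlestone tree of the same depth. □

In case (i), Theorem 4.1 with $\Delta=0$ gives an error of order
$$\sqrt{\frac{s\log(2+LR)+\log(2m)}n}.$$
No continuity in $\theta$ or $\xi$, and no compactness of $\mathcal P$, is needed.

### 6.2 Sharpness of the conditions

**Example 6.2** (Finite VC dimension is insufficient). On the circle $\mathbb R/\mathbb Z$, let $\ell(u;\xi)=1\{\xi\in[u,u+1/2)\}$. This class has VC dimension two. Let $\mathcal P$ be the convex, weakly compact set of laws invariant under the shift by $1/2$. Then $v^*=1/2$ and $\Delta=0$ in every environment.

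Start with the interval $(0,1/2)$. At each time, let $x$ be the midpoint of the current interval, and draw $x$ or $x+1/2$ with equal probability. Keep the right open half in the first case and the left open half in the second. Every $u$ in the final interval has zero loss on all samples. Hence $v_n=0$ for every $m$ and $n$.

**Example 6.3** (The term $\sqrt{2\Delta(u)}$ in (4.1) is sharp). Let $\ell(u;\xi)=1\{\xi\leqslant u\}$ on $\mathbb R$, let $m=1$, and let $\mathcal P$ contain all laws, so that $\Phi\equiv1$. Fix $\rho\in(0,1)$ and an integer $q>1/(1-\rho)$.

At each time, draw uniformly from $q$ points $p_1<\dots<p_q$ of the current open interval. If the draw is $p_i$ with $i>(1-\rho)q$, keep $(p_{i-1},p_i)$. Otherwise keep the part to the right of $p_q$. Let $u$ lie in the final interval. In the first case the loss is $0$ and its conditional mean is $(i-1)/q$. In the second case both equal $1$. Letting $n\to\infty$ and then $q\to\infty$ gives $\Phi(u)-\Phi_n(u)\to\rho$ and $\Delta(u)\to\rho^2/2$.

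**Example 6.4** (The weight $\gamma^{-1/2}$ in (2.2) is needed). Let $\gamma_0=1/K$ for an integer $K\geqslant1$. On points $a_k,b_k$, define
$$f_i(a_k)=1\{i\leqslant k\},\qquad f_i(b_k)=\gamma_01\{i>k\},\qquad1\leqslant i,k\leqslant2^d.$$
The crossing dimension is at most $d$ at every scale, and is zero above $\gamma_0$. The law $([a_k]+K[b_k])/(K+1)$ gives every $f_i$ the mean $1/(K+1)$.

Run a binary search for $i$ in $d$ stages, drawing $K+1$ samples from this law at the current cut $k$. Keep $\{i\leqslant k\}$ if $a_k$ appears, and $\{i>k\}$ otherwise. The final function has expected loss at least $1+(K/(K+1))^{K+1}\geqslant5/4$ per stage. So at $n=d(K+1)$, its expected sample mean exceeds its conditional mean by at least $\gamma_0/8$.

If Theorem 3.3 held with a weight $\gamma^{-p}$ for some $p<1/2$, then for large $d$ it would bound this excess by $O\big(\gamma_0^{3/2-p}\sqrt{\log(e/\gamma_0)}\big)$. This is impossible for small $\gamma_0$.

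## 7 Conclusion

For bounded, pointwise separable losses and subexponentially many groups that cover a possibly random ambiguity set, the crossing dimension determines whether the DRO value can be estimated uniformly from adaptive samples. Whenever some estimator succeeds, the discrete problem of [5] succeeds. For $\{0,1\}$-valued losses the characterization also holds with nonrandom ambiguity sets. For these losses the discrete problem is minimax optimal up to constants when coverage is exact, $m\geqslant d+2$, and random sets are allowed.

Our upper bounds apply to nonrandom and random ambiguity sets alike. We have not determined the exact condition for real-valued losses with nonrandom sets. The class-by-class minimax rate also remains open for nonrandom sets, and when $m<d+2$.
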